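\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Three-Secret Sharing, Parity with Errors,\\ and Locally Decodable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In three-secret sharing, a dealer encodes three related secrets into three shares so that each pair of shares reveals one secret and nothing else. With perfect security, $\ell$-bit secrets cost $3\ell$ random bits if they are unrelated, and $\ell$ bits if their XOR is promised to be zero. We ask how much of this saving survives when the promise may fail in up to $w\ge1$ hidden positions. For linear schemes, none does. For general schemes, the cost is $(1+o(1))\ell$ if and only if $w=o(\ell)$. For one error, the cost in excess of $\ell$ equals, up to constant factors, the optimal key length of a perfectly private three-server distributed point function over $\F_2$. It is polylogarithmic in $\ell$ if and only if binary linear three-query locally decodable codes of quasipolynomial length exist. The constant-factor characterization extends to every set of at least two permitted error patterns. We also prove that one error costs at least $(4-o(1))\log\ell$ extra bits, twice what the known entropy bound gives.
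\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is about the three-secret sharing (3SS) problem of Anilkumar, Rajesh, Narayanan, Prabhakaran and Prabhakaran~\cite{ARNPP}. A dealer holds secrets $(x_1,x_2,x_3)$ from a public domain $\cS$ and prepares three shares. Each of three parties receives a different pair of shares, from which party $i$ must learn $x_i$ and nothing further. The randomness complexity $\rho(\cS)$ is the number of random bits the dealer needs. Throughout, correctness and privacy are perfect and computation is unrestricted.

The value of $\rho$ was found in~\cite{ARNPP} for every domain of one-bit secrets. Unrelated bits cost three random bits, while bits of even parity cost one. For $\ell$-bit strings the two costs are $3\ell$ and $\ell$. We ask whether this saving is stable: \emph{what does the dealer need if the parity relation may fail in a few positions, which must themselves stay hidden?} The question does not arise for $\ell=1$, where one error already permits every triple. To state it in general, let $\cE\subseteq\F_2^\ell$ be a set of at least two error patterns, and let $\cS_\cE$ consist of the triples with $x_1+x_2+x_3\in\cE$. We call $\rho(\cS_\cE)-\ell$ the \emph{excess}.

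Our main result is that, for every such $\cE$, the excess lies between $\kappa(\cE)/16$ and $9\kappa(\cE)$. Here $\kappa(\cE)$ is, to within two bits, the length of the shortest keys with which any vector of $\cE$ can be split into three additive parts, no single key revealing anything about the vector. For a single error this is the key length of a three-server distributed point function (DPF) over $\F_2$. We also show the following.
\begin{itemize}
\item For one error, the excess is within a factor $O(\log\ell)$ of the logarithm of the length of the shortest binary linear three-query locally decodable code (LDC) for $\ell$-bit messages, at a fixed small noise rate. An excess of $O(\log\ell)$ would give such codes of polynomial length. An excess of $\omega(\log^2\ell)$ would rule them out.
\item For up to $w\ge1$ errors, with $\beta=\ell/w\to\infty$, the excess is at most $w\beta^{o(1)}$. It is at least $(3-o(1))w\log\beta$, and at least $(4-o(1))\log\ell$ if $w=1$. The lower bound of~\cite{ARNPP} gives the constant $2$ in both cases.
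\item Linear schemes need all $3\ell$ bits as soon as one error is allowed. Nonlinearity therefore saves a factor $3-o(1)$.
\end{itemize}

Entropy bounds for sharing several secrets go back at least to~\cite{BM,Mas}. Data, Prabhakaran and Prabhakaran~\cite{DPP} studied the three-share structure for correlated secrets in connection with secure computation, and it was used in~\cite{ANPP} to bound the randomness needed to compute AND. Marszalik~\cite{Mar} has extended the classification of one-bit secrets to four parties on a complete graph.

DPFs and the more general notion of function secret sharing were introduced in~\cite{GI,BGI}. Boyle, Gilboa, Ishai and Kolobov~\cite{BGIK} constructed statistically private three-server DPFs with subpolynomial keys. Ball, Podolskii and Prior~\cite{BPP} recently obtained perfect privacy and much shorter keys, and our best numerical upper bound uses their result. The optimal length of three-query LDCs~\cite{KT} is a long-standing open problem. It is subexponential~\cite{Efr,BPP} and, for binary codes, at least nearly cubic~\cite{AGKM}.

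Apart from~\cite{ARNPP}, the work closest in spirit to ours is that of Ishai and Kushilevitz~\cite{IK}, who related the communication needed for general secure computation to LDCs and private information retrieval. Retrieval protocols were later used to build secret sharing and related schemes~\cite{BIKK,LVW}. In those works the database is the truth table of an arbitrary function. Here the domain is a fixed elementary one, the whole cost is at most $3\ell$, and the codes govern its second-order term.

Section~\ref{sec:lower} extracts short keys from an arbitrary 3SS scheme. Section~\ref{sec:schemes} gives the matching scheme and derives the consequences listed above. The reductions to and from LDCs, and the direct lower bound for few errors, are proved in the appendices.

\section{Problem Setup}\label{sec:setup}
Logarithms are to base $2$. We write $G=\F_2^\ell$ and $n=2^\ell$, and $e_1,\dots,e_\ell$ are the unit vectors of $G$.

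\begin{definition}[\cite{ARNPP}]\label{def:3ss}
A \emph{3SS scheme} for a domain $\cS\subseteq G^3$ consists of a random variable $R$, not necessarily uniform, on a finite set $\cR$, and a map that takes $\bm x\in\cS$ and $R$ to shares $(W_{12},W_{23},W_{31})$. Parties $1,2,3$ see the pairs $(W_{12},W_{31})$, $(W_{23},W_{12})$, $(W_{31},W_{23})$, respectively. For each $i$ we require:\\
{\bf Correctness.} A fixed function of party $i$'s pair equals $x_i$ with probability $1$, for every $\bm x\in\cS$.\\
{\bf Privacy.} The law of party $i$'s pair depends on $\bm x\in\cS$ only through $x_i$.

The \emph{randomness complexity} $\rho(\cS)$ is the least value of $\log|\cR|$ over all schemes. The \emph{share size} $\sigma(\cS)$ is the least value of the logarithm of the size of the largest share alphabet.
\end{definition}

\begin{definition}
For nonempty $\cE\subseteq G$, let $m=|\cE|$ and
\begin{align*}
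\cS_\cE&=\{\bm x\in G^3: x_1+x_2+x_3\in\cE\},\\
\xi(\cE)&=\rho(\cS_\cE)-\ell .
\end{align*}
When $\cE$ is the set of vectors of Hamming weight at most $w$, we write $\cS_{\ell,w}$ and $\xi(\ell,w)$.
\end{definition}

Given a scheme for $\cS_\cE$, we abbreviate $(W_{12},W_{23},W_{31})$ to $(A,B,C)$ and put $r=|\cR|$. We regard the three share alphabets as disjoint. For values $u,v$ of two different shares, $\phi(u,v)=\phi(v,u)\in G$ is the secret reconstructed from them. For $t\in\cE$, let $P_t$ be the law of $(A,B,C)$ when the secrets $(X_1,X_2,X_3)$ are uniform subject to having sum $t$. The next lemma collects what we need about these laws.

\begin{lemma}\label{lem:basic}
The following hold, also with the roles of the three shares permuted.
\begin{enumerate}
\item[(a)] The marginals of $P_t$ on one share and on two shares do not depend on $t$. We denote them by $P$. Their supports have at most $r$ and at most $nr$ elements, respectively.
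\item[(b)] If $P_t(a,b,c)>0$, then $\phi(a,b)+\phi(b,c)+\phi(c,a)=t$.
\item[(c)] Let $Q$ be the average of $P_t$ over a nonempty $\cE'\subseteq\cE$. Then $Q(a|b,c)\le 1/(n|\cE'|)$ whenever $P(b,c)>0$. In particular, $P(a|b)$ and $P(a)$ are at most $1/(nm)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The law of $A$ at $\bm x$ is a function of $x_1$ alone, and also of $x_2$ alone. Every pair $(x_1,x_2)$ occurs in $\cS_\cE$, so this law is the same for all $\bm x$ and has at most $r$ atoms. The law of $(A,C)$ at $\bm x$ is a function of $x_1$ and has at most $r$ atoms, and $X_1$ is uniform for every $t$. This gives (a). Part (b) is correctness.

For fixed $t$, the secrets $X_1$ and $X_3$ are independent and uniform. By privacy against party $3$, $X_1$ is then uniform given $(B,C)=(b,c)$. Since $A=a$ forces $X_1=\phi(a,c)$, we get $P_t(a|b,c)\le1/n$. By (a), $Q(\cdot|b,c)$ is the average of the laws $P_t(\cdot|b,c)$, and by (b) these have disjoint supports. This proves the first assertion of (c). The second follows by taking $\cE'=\cE$ and averaging.
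\end{proof}

\section{Lower Bounds for Arbitrary Error Sets}\label{sec:lower}

\begin{definition}\label{def:kappa}
A distribution $\nu$ on $G$ \emph{splits} $t\in G$ if there are jointly distributed $U_1,U_2,U_3$, each with law $\nu$, such that $U_1+U_2+U_3=t$ always. Let $\kappa(\cE)$ be the least value of $\log|\mathrm{supp}\,\nu|$ over distributions that split every $t\in\cE$. For the vectors of weight at most $w$ we write $\kappa(\ell,w)$.
\end{definition}

The uniform distribution splits every vector, so $\kappa(\cE)\le\ell$. The definition restates perfectly private three-server function secret sharing~\cite{BGI} for the functions $[\ell]\to\F_2$ with truth tables in $\cE$. There, $t$ is mapped to three random keys, the law of each key is independent of $t$, and the keys expand to three tables with sum $t$. If the keys have $k$ bits, a random rotation of the three tables shows that $\kappa(\cE)\le k+\log3$. Conversely, the index of $U_i$ in $\mathrm{supp}\,\nu$ is a key of $\lceil\kappa(\cE)\rceil$ bits. In particular, $\kappa(\ell,1)$ is within two bits of the optimal key length of a perfectly private three-server DPF with domain $[\ell]$ and outputs in $\F_2$.

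\begin{theorem}\label{thm:lower}
Let $\cE\subseteq G$ have $m\ge2$ elements. Then $\xi(\cE)$ and $2(\sigma(\cS_\cE)-\ell)$ are both at least
\begin{equation}\label{eq:lower}
\max\{\,2\log m,\ \ \kappa(\cE)-13\log m-16\,\}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:old}
The first term is exactly the excess that \cite[Theorem~2]{ARNPP} yields. That bound adds two expressions of the form $H(X_i,X_j|X_k)+RI(X_i;X_k)$ and subtracts the entropy $H(X_i)$ belonging to one of them. The residual information $RI$ is at most the mutual information. So on $\cS_\cE$ each expression is at most $H(X_i)+H(X_j|X_i,X_k)\le H(X_i)+\log m$. The total is at most $\ell+2\log m$, and the uniform distribution attains this.
\end{remark}

We work with nonnegative measures on $G$. We write $\|\cdot\|$ for the $\ell_1$ norm, $\delta_u$ for the unit mass at $u$, and $*$ for convolution. Inequalities between measures are pointwise. Let $\cC_t$ be the convex cone generated by the measures $\delta_{u_1}+\delta_{u_2}+\delta_{u_3}$ with $u_1+u_2+u_3=t$. A distribution splits $t$ if and only if it lies in $\cC_t$. (For the ``if'' direction, draw a triple in proportion to its coefficient and rotate it at random.) For measures $\mu,\mu'$ and $s,t\in G$,
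\begin{align}
&\mu\in\cC_s,\ \mu'\in\cC_t\ \Longrightarrow\ \mu*\mu'\in\cC_{s+t},\label{eq:conv}\\
&\mu(t)\ge\|\mu\|/3\ \Longrightarrow\ \mu\in\cC_t,\label{eq:atom}\\
&\|\mu\|\,\delta_s+\mu*\delta_s+\mu*\delta_t\in\cC_t.\label{eq:shift}
\end{align}
For \eqref{eq:conv}, normalize and add independent splittings. For \eqref{eq:atom}, use the triple $(u,u,t)$ with coefficient $\mu(u)/2$ for each $u\ne t$, and cover the mass left at $t$ with $(t,t,t)$. For \eqref{eq:shift}, use $(s,u+s,u+t)$ with coefficient $\mu(u)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a scheme, and let $D$ be the largest support size of the three two-share marginals $P$. Then $D\le nr$, and $D$ is also at most the square of the size of the largest share alphabet. So it suffices to show that $\log(D/n^2)$ is at least \eqref{eq:lower}. By Lemma~\ref{lem:basic}(c), every pair of share values has probability at most $(nm)^{-2}$. Hence $D\ge n^2m^2$, which gives the first term.

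For the second term, view the scheme as a tripartite graph on the share values, with edges labelled by $\phi$. A triangle drawn from $P_t$ splits $t$, but its labels range over all of $G$. However, each edge has at least $n$ completions for each $t$. We can therefore discard all but roughly a $1/n$ fraction of the vertices, and most labels with them, while keeping an approximate splitting. This is a soft covering argument in the style of Wyner~\cite{Wyn}. A separate step then removes the approximation.

Call a distribution $\nu$ on $G$ \emph{nearly splitting} if, for every $t\in\cE$, some measure in $\cC_t$ is at most $\nu$ and has mass at least $1-m^{-2}$.

\begin{claim}\label{cl:sample}
There is a nearly splitting distribution with at most $11664\,m^{12}D/n^2$ atoms.
\end{claim}
\begin{proof}
Let $\lambda=36m^6$ and $q=\min\{1,\lambda/n\}$, so that $(1-q)/q\le n/\lambda$. Keep each share value independently with probability $q$. An \emph{edge} is an unordered pair $uv$ of values of two different shares with $P(u,v)>0$. An edge or a triple is kept if all its members are. Define
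\begin{align*}
\alpha&=\frac1{3q^2}\sum_{uv\text{ kept}}P(u,v)\,\delta_{\phi(u,v)},\\
\alpha_t&=\frac1{3q^3}\sum_{abc\text{ kept}}P_t(a,b,c)
 \big(\delta_{\phi(a,b)}+\delta_{\phi(b,c)}+\delta_{\phi(c,a)}\big).
\end{align*}
By Lemma~\ref{lem:basic}(b), $\alpha_t\in\cC_t$. Grouping its terms by edge and using Lemma~\ref{lem:basic}(a),
\[
\alpha_t=\frac1{3q^2}\sum_{uv\text{ kept}}P(u,v)\,Y_{uv,t}\,\delta_{\phi(u,v)},
\]
where $Y_{uv,t}=q^{-1}\sum_{z\text{ kept}}P_t(z|u,v)$ and $z$ ranges over the third alphabet. This variable is independent of whether $uv$ is kept. It has mean $1$, and by Lemma~\ref{lem:basic}(c) its variance is
\[
\frac{1-q}{q}\sum_zP_t(z|u,v)^2\le\frac1\lambda .
\]
The probabilities of all the edges add up to $3$, so $\E\|\alpha_t-\alpha\|\le\lambda^{-1/2}$. Thus $\Delta=\sum_{t\in\cE}\|\alpha_t-\alpha\|$ has mean at most $1/(6m^2)$. The number $N$ of kept edges has mean at most $3D\lambda^2/n^2$.

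The mass $\|\alpha\|$ is the average of $Y=q^{-2}\sum_{ab\text{ kept}}P(a,b)$ and its analogues for the other two pairs of shares. We have $\E Y=1$. If $(A,B)$ and $(\tilde A,\tilde B)$ are independent draws from $P$, then
\begin{align*}
\E Y^2&=\E\Big[\big(1+\tfrac{1-q}q\mathbf 1_{A=\tilde A}\big)\big(1+\tfrac{1-q}q\mathbf 1_{B=\tilde B}\big)\Big]\\
&\le(1+1/\lambda)^2,
\end{align*}
because $P(a),P(b)\le1/n$ and $P(a,b)\le1/n^2$. So $\|\alpha\|$ has mean $1$ and variance at most $3/\lambda$, and $\Pr[\|\alpha\|<1/2]\le12/\lambda<1/3$. By this and two uses of Markov's inequality, some outcome satisfies
\[
\|\alpha\|\ge\frac12,\qquad \Delta\le\frac1{2m^2},\qquad N\le\frac{9D\lambda^2}{n^2}.
\]
Fix it, and let $\nu=\alpha+\sum_{t\in\cE}(\alpha_t-\alpha)^+$, where $^+$ denotes the positive part. This measure has at most $N$ atoms. For each $t\in\cE$,
\[
\nu-\alpha_t=(\alpha-\alpha_t)^++\sum_{s\in\cE\setminus\{t\}}(\alpha_s-\alpha)^+
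\]
is nonnegative and has mass at most $\Delta\le\|\nu\|/m^2$. Hence $\nu/\|\nu\|$ is nearly splitting.
\end{proof}

The next claim does not involve the scheme. By \eqref{eq:atom}, the part of $\nu$ that fails to split $t$ can be absorbed by a small atom at $t$. Since the distribution may not depend on $t$, we add such an atom at every point of $\cE$, and dispose of the unwanted ones by \eqref{eq:shift}.

\begin{claim}\label{cl:exact}
If $m\ge2$ and a nearly splitting distribution has $N$ atoms, then $\kappa(\cE)\le\log(3mN)$.
\end{claim}
\begin{proof}
Let $\nu$ be that distribution, let $\eta=m^{-2}$, and let $\tau$ be uniform on $\cE$. The measure
\[
\pi=\nu*(\delta_0+\tau)+\eta\sum_{s\in\cE}\delta_s
\]
has at most $(m+1)N+m\le3mN$ atoms. It suffices to show that $\pi\in\cC_t$ for each $t\in\cE$.

Write $\nu=(1-\eta)\nu_t+\eta\theta_t$, where $\nu_t,\theta_t$ are distributions and $\nu_t\in\cC_t$. Let
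\[
\gamma=\eta\sum_{s\in\cE\setminus\{t\}}(\delta_s+\delta_t).
\]
The largest atom of $\gamma$ is $\eta(m-1)\le(1-\eta)/m$, so $\gamma\le(1-\eta)\tau$. Now $\pi=\pi_1+\pi_2+\pi_3$, where
\begin{align*}
\pi_1&=\eta\,\theta_t*(\delta_0+\tau)+\eta\,\delta_t,\\
\pi_2&=\nu_t*\gamma+\eta\sum_{s\in\cE\setminus\{t\}}\delta_s,\\
\pi_3&=\nu_t*\big((1-\eta)\delta_0+(1-\eta)\tau-\gamma\big).
\end{align*}
The measure $\pi_1$ has mass $3\eta$, of which at least $\eta$ is at $t$. So $\pi_1\in\cC_t$ by \eqref{eq:atom}. Applying \eqref{eq:shift} with $\mu=\eta\nu_t$ for each $s\ne t$ gives $\pi_2\in\cC_t$. The second factor of $\pi_3$ is nonnegative and has at least half its mass at $0$. It lies in $\cC_0$ by \eqref{eq:atom}, so $\pi_3\in\cC_t$ by \eqref{eq:conv}.
\end{proof}

Since $3\cdot11664<2^{16}$, the two claims give $\kappa(\cE)\le\log(D/n^2)+13\log m+16$, as required.
\end{proof}

\section{3SS Schemes for Parity with Errors}\label{sec:schemes}
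We first match Theorem~\ref{thm:lower} up to a constant factor for every $\cE$. We then turn to errors of bounded weight, for which Table~\ref{tab:summary} summarizes the bounds.

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
Number of errors & Best linear scheme & Lower bound of~\cite{ARNPP} & New lower bound & New upper bound\\ \hline\hline
$w=1$, $\ell\to\infty$ & $2\ell$ & $(2+o(1))\log\ell$ & $(4-o(1))\log\ell$ & $2^{O((\log\log\ell)^3)}$\\ \hline
$w\ge1$, $\beta=\ell/w\to\infty$ & $2\ell$ & $(2+o(1))\,w\log\beta$ & $(3-o(1))\,w\log\beta$ & $w\,2^{O((\log\log\beta)^3)}$\\ \hline
\end{tabular}
\medskip
\caption{Random bits in excess of $\ell$ for the domain $\cS_{\ell,w}$. The last column uses the DPF of~\cite{BPP}.}
\label{tab:summary}
\end{table*}

\subsection{Schemes with Optimal Excess up to a Constant Factor}

\begin{theorem}\label{thm:main}
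Let $\cE\subseteq G$ have $m\ge2$ elements, and let $\kappa=\kappa(\cE)$. There is a scheme for $\cS_\cE$ with $\log|\cR|\le\ell+4\kappa+\log(3m)$ whose share alphabets have size $2^{\ell+2\kappa}$. Consequently,
\[
\frac{\kappa}{16}\le\xi(\cE)\le9\kappa,\qquad
\frac{\kappa}{32}\le\sigma(\cS_\cE)-\ell\le2\kappa .
\]
\end{theorem}
\begin{proof}
Let $\nu$ split every vector of $\cE$ and have $N=2^\kappa$ atoms. For each $t\in\cE$, $\nu$ is a convex combination of measures $\frac13(\delta_{u_1}+\delta_{u_2}+\delta_{u_3})$ on its support with $u_1+u_2+u_3=t$. By Carath\'eodory's theorem, $N$ of them suffice. After a random rotation, we have a splitting of $t$ that takes at most $3N$ values. Represent it by a partition of $[0,1)$ into at most $3N$ intervals. The common refinement of these $m$ partitions has at most $3mN$ intervals. Let $R_0$ be one of these, chosen with probability equal to its length. The law of $R_0$ does not depend on $t$, and a splitting of any $t\in\cE$ can be computed from $(t,R_0)$.

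Given $\bm x$, the dealer computes a splitting $(U_1,U_2,U_3)$ of $x_1+x_2+x_3$. The strings $y_i=x_i+U_i$ then have sum zero. Index $\mathrm{supp}\,\nu$ by $\mathbb Z_N$, and let $K_i$ be the index of $U_i$. The dealer shares the $y_i$ with the parity scheme of~\cite{ARNPP}, and the $K_i$ with the scheme for unrelated secrets. That is, with $R'$ uniform in $G$ and $R_1,R_2,R_3$ uniform in $\mathbb Z_N$, all independent of each other and of $R_0$,
\begin{align*}
W_{12}&=(R',\ K_1+R_1,\ R_2),\\
W_{23}&=(R'+y_2,\ K_2+R_2,\ R_3),\\
W_{31}&=(R'+y_1,\ K_3+R_3,\ R_1).
\end{align*}
Party $i$ recovers $y_i$ and $K_i$, and hence $x_i=y_i+U_i$. Given $\bm x$ and $R_0$, the law of its pair of shares is a function of $(y_i,K_i)$. Since $U_i$ has law $\nu$ for every $\bm x\in\cS_\cE$, the law of $(y_i,K_i)$ depends only on $x_i$. So the scheme is correct and private. It has $|\cR|\le3mN\cdot nN^3$, and each share alphabet has size $nN^2$.

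As $2\le m\le N^3$, we have $\kappa\ge1$ and $\log(3m)\le5\kappa$. This gives the upper bounds. If a number $z$ is at least \eqref{eq:lower}, then $z\ge2\log m\ge2$, and so $\kappa\le z+6.5z+8z\le16z$. Theorem~\ref{thm:lower} now gives the lower bounds.
\end{proof}

\subsection{One Error and Locally Decodable Codes}

\begin{definition}\label{def:ldc}
A list $g_1,\dots,g_N\in G$ is an \emph{$\varepsilon$-code} of length $N\ge1$ if, for every $j\in[\ell]$, there are at least $\varepsilon N$ disjoint three-element subsets of $[N]$ on each of which the vectors sum to $e_j$. Let $L_\varepsilon(\ell)$ be the least length of an $\varepsilon$-code.
\end{definition}

This is the standard normal form of binary linear three-query LDCs~\cite{KT,GKST}. An $\varepsilon$-code defines such an LDC by $z\mapsto(\langle z,g_i\rangle)_{i\in[N]}$. Conversely, any such LDC with constant noise rate and constant advantage becomes an $\varepsilon$-code, with constant $\varepsilon>0$, after $O(N)$ zero vectors are appended.

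\begin{theorem}\label{thm:ldc}
For $0<\varepsilon\le1/18$ and $\ell\ge2$,
\[
\tfrac1{64}\log L_\varepsilon(\ell)\le\xi(\ell,1)\le O\big(\varepsilon^{-1}\log\ell\cdot\log L_\varepsilon(\ell)\big).
\]
In particular, for fixed $\varepsilon$, we have $\xi(\ell,1)\le(\log\ell)^{O(1)}$ if and only if $L_\varepsilon(\ell)\le2^{(\log\ell)^{O(1)}}$, as $\ell\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:ldc}. Its main step makes the queries of an arbitrary $\varepsilon$-code perfectly private, by a second use of Claim~\ref{cl:exact}.

\subsection{Bounds for Errors of Low Weight}
We use the following result. There is a perfectly correct and perfectly private three-server DPF over $\F_2$ with domain size $h$ and keys of $2^{O((\log\log h)^3)}$ bits \cite[Theorem~30]{BPP}. The zero function can be covered by discarding one point of the domain. In our notation, for $h\ge4$,
\begin{equation}\label{eq:bpp}
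\kappa(h,1)\le2^{O((\log\log h)^3)}.
\end{equation}

\begin{theorem}\label{thm:ball}
Let $1\le w\le\ell/8$ and $\beta=\ell/w$. With absolute implied constants,
\begin{align}
\xi(\ell,w)&\le w\,2^{O((\log\log\beta)^3)},\label{eq:ballup}\\
\xi(\ell,w)&\ge2\big(w+\lceil w/2\rceil\big)\log\beta-O(w\log\log\beta).\label{eq:balllow}
\end{align}
Moreover, for any $w=w(\ell)\in[\ell]$, we have $\rho(\cS_{\ell,w})=(1+o(1))\ell$ if and only if $w=o(\ell)$.
\end{theorem}

\begin{remark}
Only the form of \eqref{eq:ballup} depends on~\cite{BPP}. Efremenko~\cite{Efr} constructed binary linear three-query LDCs of length $\exp(2^{O(\sqrt{\log h\log\log h})})$ for $h$-bit messages. With Theorems~\ref{thm:main} and~\ref{thm:ldc}, they give $\kappa(h,1)\le h^{o(1)}$. The proof below then yields $\xi(\ell,w)\le w\beta^{o(1)}$, which suffices for the last assertion.
\end{remark}

\begin{proof}
We reduce $w$ errors to one with an expander-based batch code~\cite{IKOS}, as was done for multi-point functions in~\cite{BCGI}. Let $d=\lceil\log\beta\rceil+6$. Each of the $\ell$ coordinates makes $d$ independent uniform choices among $2w$ buckets and joins the chosen ones. For $1\le s\le w$, the probability that some $s$ coordinates join fewer than $s$ buckets in total is at most
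\[
\binom\ell s\binom{2w}s\Big(\frac s{2w}\Big)^{ds}
\le\Big[\frac{\mathrm e^2\beta}{2}\Big(\frac s{2w}\Big)^{d-2}\Big]^s\le4^{-s}.
\]
Fix an outcome in which this happens for no $s$. By Hall's theorem, any set of at most $w$ coordinates can be assigned to distinct buckets containing them.

Cut each bucket into as few pieces of size at most $h=\lceil d\beta\rceil$ as possible. There are at most $2w+d\ell/h\le3w$ pieces. Every vector of weight at most $w$ is a sum, over the pieces, of vectors of weight at most one supported on the piece. Take an optimal distribution for each piece and convolve them. Deleting coordinates shows that $\kappa(\cdot,1)$ is nondecreasing, so \eqref{eq:conv} gives
\[
\kappa(\ell,w)\le3w\,\kappa(h,1).
\]
Now \eqref{eq:ballup} follows from \eqref{eq:bpp} and Theorem~\ref{thm:main}.

The bound \eqref{eq:balllow} cannot be obtained by inserting the known lower bounds for LDCs into Theorem~\ref{thm:lower}, because of the loss of $13\log m$. It is the case $k=\lfloor\beta/2\rfloor$ of Lemma~\ref{lem:blocks}, which is proved directly in Appendix~\ref{app:blocks}.

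Finally, if $w=o(\ell)$, then \eqref{eq:ballup} is $o(\ell)$. Conversely, at least $2^w$ vectors have weight at most $w$, so $\xi(\ell,w)\ge2w$ by Theorem~\ref{thm:lower}.
\end{proof}

\subsection{A Lower Bound for Linear Schemes}
Call a scheme \emph{additive} if its share alphabets are finite abelian groups and the shares are $f(\bm x)+R$, where $f$ is an arbitrary map and $R$ is uniform on a subgroup $\cR$ of the product $\mathcal W$ of the alphabets. This covers linear schemes over every finite field, even if the secrets are first encoded nonlinearly. The scheme for unrelated secrets is linear and uses $3\ell$ random bits.

\begin{theorem}\label{thm:linear}
For $1\le w\le\ell$, every additive scheme for $\cS_{\ell,w}$ has $\log|\cR|\ge3\ell$.
\end{theorem}
\begin{proof}
Let $V_i$ be the product of party $i$'s two alphabets, modulo the projection of $\cR$ to it. Party $i$'s pair is uniform on a coset of this projection. By privacy, the coset is a function $c_i(x_i)\in V_i$ of $x_i$. By correctness, $c_i$ is injective. For $\bm x\in G^3$, put $c(\bm x)=(c_1(x_1),c_2(x_2),c_3(x_3))$. Let $V$ be the image of the natural homomorphism $\mathcal W\to V_1\times V_2\times V_3$. For $\bm x\in\cS_{\ell,w}$, the element $c(\bm x)$ is the image of $f(\bm x)$, so it lies in $V$.

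For arbitrary $\bm x\in G^3$, flipping bit $j$ of $x_1$ changes $c(\bm x)$ by
\[
c(x_1+e_j,x_1,0)-c(x_1,x_1,0).
\]
This lies in $V$, as both triples are in $\cS_{\ell,w}$. The same holds for the bits of $x_2$ and $x_3$. Hence $c(\bm x)\in V$ for all $\bm x\in G^3$. Choose a preimage $f'(\bm x)\in\mathcal W$ of $c(\bm x)$. Then $f'(\bm x)+R$ is a 3SS scheme for $G^3=\cS_G$, and Theorem~\ref{thm:lower} with $m=2^\ell$ gives $\log|\cR|\ge3\ell$.
\end{proof}

\section{Discussion}\label{sec:discussion}
The saving that parity brings survives $o(\ell)$ errors, but only for nonlinear schemes. We have identified the excess up to a constant factor with a key length, without determining its order of growth. For one error it lies between $(4-o(1))\log\ell$ and $2^{O((\log\log\ell)^3)}$. By Theorem~\ref{thm:ldc}, deciding whether it is polylogarithmic is the same as deciding whether binary linear three-query LDCs can have quasipolynomial length.

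The discussion in~\cite{ARNPP} raises the possibility that the entropy bound is loose even for the amortized cost of many instances. This does happen for $\cS_{\ell,1}$ when $\ell$ is large. The $w$-fold product of this domain is again of the form $\cS_\cE$. Taking two blocks of $\lfloor\ell/2\rfloor$ coordinates in each instance, one for $\cE_1$ and one for $\cE_2$, Lemma~\ref{lem:blocks} gives
\[
\tfrac1w\rho\big((\cS_{\ell,1})^w\big)\ge\ell+3\log\ell-O(\log\log\ell)
\]
for all $w\ge1$ and $\ell\ge8$. The entropy bound is only $\ell+2\log(\ell+1)$, by Remark~\ref{rem:old}.

We leave open whether many errors are cheaper, per error, than one. For instance, is $\xi(\ell,w)=O(w\log\beta)$ when $w$ is large in terms of $\beta=\ell/w\ge2$? It would also be interesting to treat sums in other groups, since our proof of Claim~\ref{cl:exact} uses characteristic two.

\appendices
\section{Proof of Theorem~\ref{thm:ldc}}\label{app:ldc}
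Here $\cE=\{0,e_1,\dots,e_\ell\}$, $m=\ell+1$ and $\kappa=\kappa(\ell,1)\ge1$.

\begin{proof}[From a splitting distribution to a code]
This is the matching argument of~\cite{KT}. Let $\nu$ split every vector of $\cE$ and have $N=2^\kappa$ atoms. List each atom $u$ exactly $\lceil N\nu(u)\rceil$ times, and take three copies of this list. The total length is at most $6N$. Given $j$, draw a splitting $(U_1,U_2,U_3)$ of $e_j$, and pick a uniformly random position of $U_i$ in the $i$th copy. Every position is picked with probability at most $1/N$.

Consider a maximal disjoint family among the triples that can be picked. Its union meets every such triple, so it contains at least $N$ positions. The family therefore has at least $N/3$ triples, and the list is a $\frac1{18}$-code. By Theorem~\ref{thm:main},
\[
\log L_\varepsilon(\ell)\le\kappa+\log6\le4\kappa\le64\,\xi(\ell,1).\qedhere
\]
\end{proof}

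\begin{proof}[From a code to a splitting distribution]
Take an $\varepsilon$-code of length $N=L_\varepsilon(\ell)\ge3$. Let $\omega$ be the law of $g_I$ for uniform $I\in[N]$, and let $\mu=(\delta_0+\omega)/2$. For $t=e_j$, let $\nu_t$ be the law of $g_I$ for $I$ uniform in the union of the triples belonging to $j$. Then $\nu_t\in\cC_t$ and $3\varepsilon\nu_t\le\omega$. We may thus write
\[
\mu=\varepsilon\nu_t+(1-\varepsilon)\mu_t,
\]
where $\mu_t$ is a distribution with $\mu_t(0)\ge1/2$. By \eqref{eq:atom}, both $\mu$ and $\mu_t$ lie in $\cC_0$. Expanding the $k$-fold convolution according to the first factor $\nu_t$ gives
\begin{align*}
\mu^{*k}={}&\sum_{i=0}^{k-1}\varepsilon(1-\varepsilon)^i\,\mu_t^{*i}*\nu_t*\mu^{*(k-1-i)}\\
&+(1-\varepsilon)^k\mu_t^{*k}.
\end{align*}
By \eqref{eq:conv}, the sum over $i$ lies in $\cC_t$. For $k=\lceil2\varepsilon^{-1}\ln m\rceil$, its mass is at least $1-m^{-2}$. Also $\mu^{*k}\in\cC_0$. So $\mu^{*k}$ is nearly splitting, and it has at most $(N+1)^k$ atoms. Claim~\ref{cl:exact} gives
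\[
\kappa\le k\log(N+1)+\log(3m)=O(\varepsilon^{-1}\log\ell\log N),
\]
and $\xi(\ell,1)\le9\kappa$ by Theorem~\ref{thm:main}.
\end{proof}

\section{A Direct Lower Bound for Errors of Low Weight}\label{app:blocks}

\begin{lemma}\label{lem:blocks}
Let $k\ge4$ and $w\ge1$, and fix $2w$ disjoint blocks of $k$ coordinates in $[\ell]$. Let $\cE_1$ consist of the vectors that have exactly one $1$ in each of the first $w$ blocks and are zero elsewhere. Define $\cE_2$ in the same way from the last $w$ blocks. If $\cE\supseteq\cE_1\cup\cE_2$, then
\[
\xi(\cE)\ge2\big(w+\lceil w/2\rceil\big)\log k-O(w\log\log k).
\]
\end{lemma}

The proof draws a second value of one share given the other two, as in the copy argument of Zhang and Yeung~\cite{ZY}. Adding the two resulting parity relations leaves a relation with two terms. A similar cancellation is used for three-query codes in~\cite{AGKM}. We then apply a form of edge isoperimetry on the cube, the tool used for two-query codes in~\cite{GKST}.

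\begin{proof}
Fix a scheme and let $M=k^w=|\cE_1|=|\cE_2|$. We may assume that $\log(r/n)\le4w\log k$, as otherwise the bound holds for this scheme. Let $Q$ be the average of $P_t$ over $t\in\cE_2$.

Draw $T$ uniformly from $\cE_1$, then $(A',B,C)$ from $P_T$, and then $A$ from $Q(\cdot|B,C)$. By Lemma~\ref{lem:basic}(a), $(A,B,C)$ has law $Q$. Put $Z=(A,A')$. Let $F$ and $F'$ be the restrictions to the first $w$ blocks of
\[
\phi(A,B)+\phi(A',B)\quad\text{and}\quad\phi(A,C)+\phi(A',C),
\]
respectively. Add the identities of Lemma~\ref{lem:basic}(b) for the two triples. The term $\phi(B,C)$ cancels, and vectors of $\cE_2$ vanish on the first $w$ blocks. So $F+F'$ is the restriction of $T$. In other words, the $j$th blocks $F_j,F_j'$ differ in exactly one position $J_j$, and $(J_1,\dots,J_w)$ specifies $T$.

\emph{Step 1: given $Z$, the pair $(F,F')$ has small entropy.}
Each of $A,A',B,C$ takes at most $r$ values. By conditional independence and Lemma~\ref{lem:basic}(c),
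\begin{align*}
H(Z,B,C)&=H(B,C)+H(A|B,C)+H(A'|B,C)\\
&\ge4\ell+2\log M.
\end{align*}
Therefore
\begin{align*}
I(B;C|Z)&\le H(B)+H(C)+H(Z)-H(Z,B,C)\\
&\le4\log(r/n)-2\log M.
\end{align*}
Given $Z$, the string $F$ is a function of $B$ and $F'$ is a function of $C$. Each of the two determines the other up to $M$ possibilities. Hence
\begin{equation}\label{eq:small}
H(F,F'|Z)\le I(B;C|Z)+2\log M\le16w\log k .
\end{equation}

\emph{Step 2: $(Z,B)$ or $(Z,C)$ confines $T$ to a short list.}
Let $Z_j=(Z,F_{<j},F'_{<j})$. Let $p_j$ be the average of the conditional laws of $F_j$ and of $F_j'$ given $Z_j$. It is a distribution on $\F_2^k$ determined by the value of $Z_j$. For $f$ in its support, call position $i$ \emph{light} for $f$ if the $p_j$-probability of the first $i$ bits of $f$ is at most half that of the first $i-1$ bits. Then $f$ has at most $\log(1/p_j(f))$ light positions. Since $F_j$ and $F_j'$ first differ at $J_j$, this position is light for at least one of them.

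Let $\Lambda$ be the total number of light positions of the $2w$ strings $F_j,F_j'$. As $p_j$ is at least half of each of the two conditional laws, the chain rule and \eqref{eq:small} give
\begin{align*}
\E\Lambda&\le\sum_{j=1}^w\big(2+H(F_j|Z_j)+H(F_j'|Z_j)\big)\\
&\le2w+2H(F,F'|Z)\le33w\log k .
\end{align*}
Put $s=\lceil660w\log k\rceil$. Let $\cF_B$ be the event that $\Lambda\le s$ and $J_j$ is light for $F_j$ for at least $\lceil w/2\rceil$ indices $j$. Define $\cF_C$ likewise with $F_j'$. By Markov's inequality, $\Pr[\cF_B\cup\cF_C]\ge19/20$.

On $\cF_B$, describe $T$ as follows. For each $j$, record the rank of $J_j$ among the light positions of $F_j$. If $J_j$ is not light for $F_j$, record rank $0$ together with $J_j$ itself. The ranks add up to at most $s$, so there are at most
\[
L=\binom{s+w}{w}k^{\lfloor w/2\rfloor}
\]
descriptions. The description and $(Z,B)$ determine $T$. Indeed, $(Z,B)$ gives $F$. Once $J_1,\dots,J_{j-1}$ are known, so are $F'_{<j}$, $p_j$ and the light positions of $F_j$, and the description then gives $J_j$. Thus, on $\cF_B$, the vector $T$ lies in a list of size at most $L$ that depends only on $(A,A',B)$. The same holds on $\cF_C$ with $C$ in place of $B$.

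\emph{Step 3: a short list forces a small conditional probability.}
By Lemma~\ref{lem:basic}(a) and (c),
\begin{align*}
&\Pr[T=t,A=a,A'=a',B=b]\\
&\qquad=\frac1M\sum_cP_t(a',b,c)\,Q(a|b,c)\le\frac{P(a',b)}{nM^2}.
\end{align*}
Let $\theta=20L/(nM^2)$. For each $b$, at most $1/\theta$ values $a$ have $P(a|b)>\theta$. Summing over $(a',b)$, over these $a$, and over $t$ in the list, we get
\[
\Pr\big[\cF_B\text{ and }P(A|B)>\theta\big]\le\frac{L}{\theta nM^2}=\frac1{20}.
\]
The same bound holds for $C$. So, except with probability $3/20$ under $Q$,
\begin{equation}\label{eq:min}
\min\{P(A|B),P(A|C)\}\le\theta .
\end{equation}
The argument applies equally with $B$ or $C$ in the role of $A$, with the same $Q$ and $\theta$.

\emph{Step 4: conclusion.}
For each of the three pairs $(U,V)$ of shares, the events
\[
P(U,V)<\frac{P(U)P(V)}{20}\quad\text{and}\quad P(U,V)<\frac1{20nr}
\]
each have probability at most $1/20$. For the second we use Lemma~\ref{lem:basic}(a). Since $3\cdot\frac3{20}+\frac6{20}<1$, some triple in the support of $Q$ avoids these six events and satisfies all three versions of \eqref{eq:min}.

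Take any member $u$ of this triple. There is a member $v\ne u$ with $P(u|v)\le\theta$, and a member $v'\ne v$ with $P(v|v')\le\theta$. Then $P(v)\le20P(v|v')\le20\theta$, and so
\[
\frac1{20nr}\le P(u,v)\le20\theta^2 .
\]
This says that $r/n\ge M^4/(20^4L^2)$. Finally, $\log L\le\lfloor w/2\rfloor\log k+O(w\log\log k)$, so
\[
\log(r/n)\ge\big(4w-2\lfloor w/2\rfloor\big)\log k-O(w\log\log k),
\]
which is the stated bound.
\end{proof}

\end{document}
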